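# A SHORT PROOF OF ZHANG'S SOLVABILITY THEOREM FOR THE GENERAL ALGEBRAIC INVERSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,A_1,\dots,A_n$ be real matrices of order $n$, where the diagonal of $A_k$ is the $k$th unit vector. Y.-H. Zhang proved that $A+\sum_k c_kA_k$ has $n$ prescribed distinct real eigenvalues for some real $c$ in an explicit box. The hypotheses are a spectral radius bound on the off-diagonal row sums of the $A_k$ and a separation condition on the eigenvalues, both involving a free parameter $K>0$. We give a short proof for every $K>0$, after correcting two misprints without whose correction the statement is false. Diagonal dominance fixes the signs of $n$ determinants on the faces of the box, and the Poincaré–Miranda theorem gives a common zero.

*Mathematics subject classification:* 15A18, 15A29.
*Key words:* Inverse eigenvalue problem, Diagonal dominance, Poincaré–Miranda theorem.

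## 1. Introduction

In each of the following problems the data include a real $n\times n$ matrix $A=(a_{ij})$ and distinct real numbers $\lambda_1,\dots,\lambda_n$.

**Problem A** (additive). Choose a real $D=\operatorname{diag}(c_1,\dots,c_n)$ so that the spectrum of $A+D$ is $\{\lambda_1,\dots,\lambda_n\}$.

**Problem M** (multiplicative). Do the same with $DA$ in place of $A+D$.

**Problem G** (general). For further real $n\times n$ matrices $A_k=(a_{ij}^{(k)})$, $k=1,\dots,n$, choose $c\in R^n$ so that the spectrum of $A(c)=A+\sum_kc_kA_k$ is $\{\lambda_1,\dots,\lambda_n\}$.

Topological existence proofs for these problems go back to Hadeler, who used Brouwer's fixed point theorem [3] and later the degree [4]. Other sufficient conditions are given in [1,6,7,8,12] and, for matrix polynomials, in [10]. The main theorem of Zhang [11, Theorem 2] concerns Problem **G** without any symmetry assumption. It contains a parameter $K>0$, and Zhang observes that $K=1$ recovers results of [1,4,8,12].

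The only earlier proof for general $K$ that we know is Zhang's. It takes the eigenvectors as additional unknowns and reduces the problem to $n^2$ polynomial equations. Two successive layers of linear systems then define a map on a cube of dimension $n^2-n$. Their solutions are estimated and shown to vary continuously, so that Brouwer's theorem applies.

Here we work with $n$ determinants in the $n$ original unknowns, and need only their signs. No eigenvectors, eigenvalue functions or implicitly defined maps occur in the proof, and equality in the separation condition needs no separate treatment. The tools are classical. The determinantal form of Problem **G** is well known (see [11, (2)]). Rescaling one coordinate is Gerschgorin's device [2], and Gerschgorin-type row sum conditions were already used for inverse problems in [1,6]. Our two lemmas are standard facts [9,5]. We include their proofs, so that Brouwer's theorem is, as in [11], the only non-elementary result assumed. The contribution is the observation that Zhang's hypotheses become diagonal dominance once a single column is divided by $K$.

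Section 2 sets up the determinants. Section 3 proves the theorem, specializes it to Problems **A** and **M**, and justifies the two corrections. The numerical methods of [11, Section 4] are not considered.

We keep the notation of [11]. Indices run from $1$ to $n$. Put

$$h_i^{(k)}=\sum_{j\ne i}|a_{ij}^{(k)}|.$$

Let $H$ be the matrix with $(i,k)$ entry $h_i^{(k)}$, and $\rho(H)$ its spectral radius. Given a permutation $\pi$, write $\mu_i=\lambda_{\pi(i)}$ and

$$l_{ij}=\Big|a_{ij}+\sum_k(\mu_k-a_{kk})a_{ij}^{(k)}\Big|\quad(i\ne j),\qquad l_i=\sum_{j\ne i}l_{ij}.\tag{1}$$

## 2. Equivalent Determinantal System

Fix $K>0$ and $\pi$. For each $j$, form $M_j(c)$ from $A(c)-\mu_jI$ by

* dividing column $j$ by $K$, and
* multiplying each row $i\neq j$ by the sign of $\mu_i-\mu_j$.

Then $\det M_j(c)=\pm K^{-1}\det(A(c)-\mu_jI)$. As the $n$ numbers $\mu_j$ are distinct, $c\in R^n$ solves Problem **G** exactly when

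$$\det M_j(c)=0,\qquad j=1,\dots,n.\tag{2}$$

## 3. Sufficient Conditions for Real Solvability

**Theorem 1** (Zhang [11, Theorem 2], corrected as in Remark 2). *In Problem* **G** *let $a_{ii}^{(k)}=\delta_{ik}$ for all $i,k$. Let $K>0$ satisfy $\rho(H)<1/K$, let $\pi$ be a permutation, and define $\sigma_i$ and $m_{ij}$ by*

$$\sigma_i=Kl_i+K\sum_k\sigma_kh_i^{(k)},\qquad m_{ij}=l_{ij}+\sum_k\sigma_k|a_{ij}^{(k)}|\quad(i\ne j).\tag{3}$$

*If*

$$|\mu_i-\mu_j|\ge\Big(\frac1K+1\Big)\sigma_i+\Big(\frac1K-1\Big)m_{ij}\qquad\text{for all } i\ne j,\tag{4}$$

*then Problem* **G** *has a solution $c\in R^n$ with $|c_i-(\mu_i-a_{ii})|\le\sigma_i$ for all $i$.*

Call row $i$ of a real square matrix $G=(g_{ip})$ *dominant* if $g_{ii}\ge\sum_{p\ne i}|g_{ip}|$. We use two standard facts.

**Lemma 1** (see [9]). *If every row of $G$ is dominant, then $\det G\ge0$.*

*Proof.* Let $t>0$ and $w\ne0$, and choose $i$ with $|w_i|$ largest. The $i$th entry of $(G+tI)w$ has modulus at least $t|w_i|>0$. So the monic polynomial $\det(G+tI)$ has no positive root, and is therefore nonnegative at $t=0$. ∎

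**Lemma 2** (Poincaré–Miranda [5]). *Let $f:[-1,1]^n\to R^n$ be continuous. Suppose that, for each $j$, $f_j(u)\ge0$ when $u_j=1$ and $f_j(u)\le0$ when $u_j=-1$. Then $f$ has a zero.*

*Proof.* By Brouwer's theorem, the continuous self-map of the cube with components $\max\{-1,\min\{1,u_j-f_j(u)\}\}$ has a fixed point $u$. There $f_j(u)>0$ would force $u_j=-1$, and $f_j(u)<0$ would force $u_j=1$. Both contradict the hypothesis. ∎

*Proof of Theorem 1.* Since $\rho(KH)<1$, the first equation in (3) has the unique solution $\sigma=\sum_{r\ge0}(KH)^rKl\ge0$, where $l=(l_1,\dots,l_n)^T$. Also by (3),

$$\sum_{p\ne i}m_{ip}=\frac{\sigma_i}{K}.\tag{5}$$

For $u\in[-1,1]^n$ put $c_k(u)=\mu_k-a_{kk}+\sigma_ku_k$. The entries $b_{ip}$ of $A(c(u))$ satisfy

$$b_{ii}=\mu_i+\sigma_iu_i,\qquad |b_{ip}|\le m_{ip}\quad(p\ne i).$$

Fix $j$. Every row $i\ne j$ of $M_j(c(u))$ is dominant, because by (4) and (5) its diagonal entry is at least

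$$|\mu_i-\mu_j|-\sigma_i\ \ge\ \frac{\sigma_i}{K}-m_{ij}+\frac{m_{ij}}K\ =\ \sum_{p\ne i,j}m_{ip}+\frac{m_{ij}}K .$$

Row $j$ has diagonal entry $u_j\sigma_j/K$, and by (5) the moduli of its other entries sum to at most $\sigma_j/K$. So this row is dominant when $u_j=1$, and its negative is dominant when $u_j=-1$.

By Lemma 1, the polynomial $f_j(u)=\det M_j(c(u))$ is $\ge0$ when $u_j=1$ and $\le0$ when $u_j=-1$. Lemma 2 gives a common zero $u$ of $f_1,\dots,f_n$. Then $c(u)$ satisfies (2) and the stated bounds. ∎

Zhang's conditions for Problems **A** and **M** [11, Corollaries 3 and 4] follow by substitution. Let $e_k$ be the $k$th unit vector, and put

$$g_i=\sum_{p\ne i}|a_{ip}|,\qquad d_{ij}=(K+1)g_i+\Big(\frac1K-1\Big)|a_{ij}|.$$

**Corollary 1.** *In Problem* **A** *let all $a_{ii}=0$. If some $K>0$ and $\pi$ satisfy $|\mu_i-\mu_j|\ge d_{ij}$ for all $i\ne j$, there is a solution with $|c_i-\mu_i|\le Kg_i$ for all $i$.*

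*Proof.* Take $A_k=e_ke_k^T$. Then $H=0$, $\sigma_i=Kg_i$ and $m_{ij}=|a_{ij}|$. ∎

**Corollary 2.** *In Problem* **M** *let all $a_{ii}=1$. If some $K>0$ and $\pi$ satisfy $Kg_i<1$ for all $i$ and $|\mu_i-\mu_j|\ge|\mu_i|d_{ij}/(1-Kg_i)$ for all $i\ne j$, there is a solution with $|c_i-\mu_i|\le K|\mu_i|g_i/(1-Kg_i)$ for all $i$.*

*Proof.* Take constant term $0$ and $A_k=e_ke_k^TA$. Then $H=\operatorname{diag}(g_1,\dots,g_n)$, $\sigma_i=K|\mu_i|g_i/(1-Kg_i)$ and $m_{ij}=|\mu_i||a_{ij}|/(1-Kg_i)$. ∎

**Remark 1.** Zhang's argument also yields a fact not stated in the theorem [11, Remark 2]: the solution can be chosen so that each $\mu_j$ has an eigenvector $v$ with $v_j=1$ and $|v_i|\le K$ for $i\ne j$. The present proof gives this as well.

Add $\varepsilon>0$ to the diagonal entries of each $M_j$ in the rows $i\ne j$. The sign conditions persist, so all $n$ modified matrices are singular at some point $u^\varepsilon$ of the cube. By the estimate in Lemma 1, a nonzero null vector $w$ of the $j$th matrix cannot attain its largest modulus at an index $i\ne j$. We may thus normalize it by $w_j=1=\|w\|_\infty$. Let $\varepsilon\to0$ along a sequence on which $u^\varepsilon$ and all $n$ null vectors converge. In the limit $M_j(c(u))w=0$, and the required eigenvector is given by $v_j=1$ and $v_i=Kw_i$ for $i\ne j$.

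**Remark 2.** Theorem 1 differs from the printed statement in two places. In both it agrees with what Zhang's proof uses.

(a) Condition (16) of [11] has $a_{ij}^{(k)}$ where our $m_{ij}$ has $|a_{ij}^{(k)}|$. The absolute values are present in [11, (24) and (25)], where the condition is applied. For $K\ge1$ the version without absolute values implies (4), so it is covered by Theorem 1.

(b) Definition (4) of [11] has $a_{\pi(k),\pi(k)}$ where our (1) has $a_{kk}$. The substitution [11, (9)] produces $a_{kk}$. The two agree when $\pi$ is the identity.

Neither correction can be omitted in general, as the following example shows.

**Example 1.** Prescribe the spectrum $\{0,-3\}$ for

$$A=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&-1\\-1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The equations $\operatorname{tr}A(c)=-3$ and $\det A(c)=0$ give $2c_1^2+c_1+1=0$, so there is no real solution. Take $K=1/2$, so that $\rho(H)=1<1/K$.

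(a) Let $(\lambda_1,\lambda_2)=(0,-3)$ and let $\pi$ be the identity. Then $l_{12}=l_{21}=\sigma_1=\sigma_2=1$. Without the absolute values on $a_{ij}^{(k)}$, both inequalities (4) would read $3\ge3+(1-1)$, and would hold.

(b) Let $(\lambda_1,\lambda_2)=(-3,0)$ and let $\pi$ be the transposition. With $a_{\pi(k),\pi(k)}$ in (1) we would get $l_{12}=l_{21}=0$ and $\sigma=0$, and (4) would again hold.

## References

[1] F.W. Biegler-König, Sufficient conditions for the solubility of inverse eigenvalue problems, *Linear Algebra Appl.*, **40** (1981), 89–100.

[2] S. Gerschgorin, Über die Abgrenzung der Eigenwerte einer Matrix, *Izv. Akad. Nauk SSSR*, no. 6 (1931), 749–754.

[3] K.P. Hadeler, Ein inverses Eigenwertproblem, *Linear Algebra Appl.*, **1** (1968), 83–101.

[4] K.P. Hadeler, Existenz- und Eindeutigkeitssätze für inverse Eigenwertaufgaben mit Hilfe des topologischen Abbildungsgrades, *Arch. Rational Mech. Anal.*, **42** (1971), 317–322.

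[5] C. Miranda, Un'osservazione su un teorema di Brouwer, *Boll. Un. Mat. Ital.* (2), **3** (1940), 5–7.

[6] G.N. de Oliveira, Note on an inverse characteristic value problem, *Numer. Math.*, **15** (1970), 345–347.

[7] G.N. de Oliveira, On the multiplicative inverse eigenvalue problem, *Canad. Math. Bull.*, **15** (1972), 189–193.

[8] J.-G. Sun, On the sufficient conditions for the solubility of algebraic inverse eigenvalue problems, *Math. Numer. Sinica*, **9** (1987).

[9] O. Taussky, A recurring theorem on determinants, *Amer. Math. Monthly*, **56** (1949), 672–676.

[10] M.-L. Xiang and H. Dai, On the parameterized polynomial inverse eigenvalue problem, *East Asian J. Appl. Math.*, **15** (2025), 185–204.

[11] Y.-H. Zhang, On the general algebraic inverse eigenvalue problems, *J. Comput. Math.*, **22** (2004), 567–580.

[12] Y.-H. Zhang and B.-R. Zhu, On the sufficient conditions for the solubility of general algebraic inverse eigenvalue problems, *Chinese J. Numer. Math. Appl.*, **18** (1996), 8–16.
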